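\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\renewcommand{\labelenumi}{(\roman{enumi})}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\diag}{\mathrm{diag}}

\begin{document}

\title{Entrywise Eigenvector Expansions for Generalized Laplacian Matrices without Local Laws}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Normalizing a random adjacency matrix by a power of its degrees makes its entries dependent. For such generalized Laplacian matrices, Fan, Fan, Lv, Yang and Yu (2025) expanded every component of a spiked eigenvector, using local laws and contour integrals. We give a short proof of their theorem directly from the eigenvector equation. It rests on one deterministic perturbation lemma, used once with all the noise removed and once with one row of the noise removed. The only probabilistic tools are Bernstein's inequality and the standard bound on the norm of the noise. The proof covers the full range of the original theorem, needs no condition on the rank, and gives a somewhat smaller remainder.
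\end{abstract}

\textit{Running title}: Eigenvector expansions without local laws

\section{Introduction}\label{sec:intro}

A spectral embedding represents each node of a network by its coordinates in a few leading eigenvectors. To attach an error bar to one node, one needs an expansion of one eigenvector component, with a remainder smaller than its fluctuation. In practice the adjacency matrix $\widetilde X$ is usually first replaced by $X=L^{-\alpha}\widetilde XL^{-\alpha}$, where $L$ holds the regularized degrees. The degrees are computed from $\widetilde X$, so every row of the noise affects every entry of $X$.

\citet[Theorem~3]{FFLYY} obtained such an expansion for every $\alpha>0$. Their theorem allows sparse and unbounded noise, severe degree heterogeneity, a growing rank, and spikes of very different sizes. It is restated as Theorem~\ref{thm:source} below. Their proof starts from local laws for the resolvent of the noise, taken over from \citet{SIMPLERC}. These are transferred, through a family of intermediate resolvents, to three local laws for a resolvent that contains the random degrees. The spiked eigenvalue is then located to high precision, and the eigenvector is extracted by contour integration. We know of no other proof.

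The aim of this paper is to prove the theorem without any of these steps. We write the eigenvector equation as a generalized eigenvalue problem and estimate its signal term and its noise term separately. Three things make this short. First, the signal cancels when two such problems are compared, so neither the rank nor the largest spike enters the perturbation bound. Second, the eigenvalue cancels from the leading term, so a crude bound on it suffices. Third, the dependence between the noise and the eigenvector is handled by a single inequality that bounds an error by a small multiple of itself.

Several ingredients come from earlier work. The change of variables to the generalized problem is made by \citet{FFLYY} themselves. Deleting one row of the noise is the leave-one-out method of \citet{ZB} and \citet{AFWZ}. The work closest in method is \citet{DLS}, who applied it to the generalized eigenvalue problem of the normalized Laplacian to prove exact recovery in the symmetric two-block model. Our perturbation lemma is a variant of the residual bound that they draw from \citet{EI}, which goes back to \citet{DK}. \citet{KW} developed a leave-one-out argument for the regularized Laplacian with $\alpha=1/2$ and obtained row-wise large-deviation bounds. For random dot product graphs, \citet{TP} proved limit theorems when $\alpha=1/2$, and \citet{PH} study degree-$\alpha$ Laplacians. Our contribution is to show that this elementary approach reaches the second-order remainder of \citet{FFLYY} throughout their model.

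Section~\ref{sec:model} sets up the model, and Section~\ref{sec:results} states the results. Section~\ref{sec:ideas} explains the argument, and Section~\ref{sec:disc} discusses its scope. Complete proofs follow in the Supplementary Material.

\section{Model setting}\label{sec:model}

The model is that of \citet{FFLYY}. Let $\widetilde X=H+W$ be a real symmetric $n\times n$ matrix, where $H$ is deterministic of rank $K$ and the entries $W_{ij}$, $i\le j$, are independent and centered. Fix $a_0>0$ and put
\[
s_{ij}=\E W_{ij}^2,\qquad \theta=n^{-2}\sum_{i,j}s_{ij},\qquad q=\sqrt{n\theta},\qquad \xi=(\log n)^{1+a_0}.
\]
With $d_i=\sum_j\widetilde X_{ij}$ and $\bar d=n^{-1}\sum_id_i$, define the diagonal matrices $L$ and $\Lambda$ and the number $\beta_n$ by
\begin{equation}\label{eq:L}
L_i=d_i+\tau_i\bar d+\lambda_i,\qquad \Lambda_i=\E L_i,\qquad \min_i\Lambda_i=q^2\beta_n .
\end{equation}

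\begin{definition}\label{def:model}
For fixed $\alpha>0$, the generalized Laplacian is $X=L^{-\alpha}\widetilde XL^{-\alpha}$. The following are assumed for some constant $C_0$.
\begin{enumerate}
\item $\xi^3\le q\le C_0\sqrt n$.
\item $0\le\tau_i\le C_0$ and $0\le\lambda_i\le C_0q^2$.
\item $s_{ij}\le C_0\theta$, and $\E|W_{ij}|^p\le C_0^p\theta$ for $3\le p\le\xi$.
\item $H_{ij}\ge0$ and $\sum_jH_{ij}\le C_0q^2$.
\item $L$ is almost surely positive definite.
\end{enumerate}
\end{definition}

Write the spectral decompositions as
\[
X=\sum_{l=1}^n\widehat\delta_l\widehat v_l\widehat v_l^T,\qquad
\Lambda^{-\alpha}H\Lambda^{-\alpha}=\sum_{l=1}^K\delta_lv_lv_l^T=V\Delta V^T,
\]
with eigenvalues in decreasing order of modulus and signs chosen so that $\widehat v_l^Tv_l\ge0$. By convention $|\delta_0|=\infty$ and $\delta_{K+1}=0$.

We write $x(i)$ for a component of a vector, $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{\max}$ for the largest modulus of a matrix entry. The relations $a\lesssim b$ and $a=O(b)$ mean $|a|\le Cb$ with $C$ independent of $n$, $k$ and $i$, and $a\ll b$ means $a/b\to0$. All statements concern large $n$.

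\begin{definition}
An event holds with high probability (w.h.p.) if its complement has probability at most $e^{-c\xi}$ for a constant $c>0$.
\end{definition}

This failure probability is below every power of $n$, as required by \citet{FFLYY}. We take union bounds over polynomially many such events without comment.

\section{Entrywise expansions for latent embeddings}\label{sec:results}

\subsection{Technical conditions and preparation}

The noise-to-signal ratio of the $k$th spike, the relative error of the degrees, and their sum are
\[
\eta_k=\frac{q^{1-4\alpha}}{|\delta_k|\beta_n^{2\alpha}},\qquad
\kappa=\frac{\xi}{q\beta_n},\qquad \rho_k=\eta_k+\kappa .
\]
Our proof needs only the following condition on the index $k\le K$.

\begin{assumption}\label{ass:ours}
We have $\rho_k\to0$. For a constant $\epsilon_0>0$, both $|\delta_{k-1}|/|\delta_k|$ and $|\delta_k|/|\delta_{k+1}|$ are at least $1+\epsilon_0$.
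\end{assumption}

In this notation, the hypotheses of \citet[Theorem~3]{FFLYY} read as follows, with $\psi_k=\rho_k/\beta_n+\|V\|_{\max}$.

\begin{assumption}\label{ass:source}
For some $1\le K_0\le K$, a constant $\epsilon_0>0$, and all $k\le K_0$:
(i) $q\gg(\log n)^4$;
(ii) $\eta_k\ll1$;
(iii) $|\delta_k|/|\delta_{k+1}|>1+\epsilon_0$;
(iv) $K\xi\psi_{K_0}\ll q$;
(v) $K\psi_k\beta_n\lesssim1$ and $\|V\|_{\max}\ll\rho_k/\beta_n$.
\end{assumption}

Their statement also involves a deterministic number $t_k$. Let $\Sigma_{ij}=(\Lambda_i\Lambda_j)^{-2\alpha}s_{ij}$. For $\operatorname{Im}z>0$, the quadratic vector equation
\begin{equation}\label{eq:qve}
\frac1{M_i(z)}=-z-\sum_j\Sigma_{ij}M_j(z),\qquad 1\le i\le n,
\end{equation}
has a unique solution with $\operatorname{Im}M_i>0$. Each $M_i$ is the Stieltjes transform of a probability measure on $[-b,b]$, where $b=2(\max_i\sum_j\Sigma_{ij})^{1/2}$ \citep[Proposition~2.1]{AEK}. Put $\Upsilon=\diag(M_1,\dots,M_n)$, and let $V_{-k}$ and $\Delta_{-k}$ be $V$ and $\Delta$ with the $k$th eigenpair deleted. Then $t_k$ is the root $x$ of
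\begin{equation}\label{eq:tk}
1+\delta_kv_k^T\Upsilon(x)v_k-\delta_kv_k^T\Upsilon(x)V_{-k}\big(\Delta_{-k}^{-1}+V_{-k}^T\Upsilon(x)V_{-k}\big)^{-1}V_{-k}^T\Upsilon(x)v_k=0
\end{equation}
in $\mathcal I_k=\{x\in\R:(1+\epsilon_0/2)^{-1}\le|x/\delta_k|\le1+\epsilon_0/2\}$. The next lemma is Lemma~1 of \citet{FFLYY}. We reprove it, and use it only to match their formulation.

\begin{lemma}\label{lem:tk}
Under Definition~\ref{def:model} and Assumption~\ref{ass:ours}, equation \eqref{eq:tk} has a unique root $t_k\in\mathcal I_k$, and $t_k/\delta_k=1+O(\eta_k^2)$.
\end{lemma}

\subsection{Main results}

Let $\mu=\max_i\|V^Te_i\|$ be the largest row norm of $V$, so that $\|v_k\|_\infty\le\mu\le\sqrt K\|V\|_{\max}$. Define
\[
R_k=\mu\Big(\rho_k^2+\|v_k\|_\infty\sqrt{\eta_k\xi/q}\Big)+\eta_k\rho_k\sqrt{\xi/n}.
\]

\begin{theorem}\label{thm:main}
Suppose that Definition~\ref{def:model} and Assumption~\ref{ass:ours} hold, and let $t$ be any number with $t/\delta_k=1+O(\rho_k)$. Then w.h.p., for all $1\le i\le n$,
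\begin{equation}\label{eq:exp1}
\widehat v_k(i)=\Big(\frac{\Lambda_i}{L_i}\Big)^{\alpha}v_k(i)+\frac1{tL_i^\alpha}\sum_jW_{ij}\Lambda_j^{-\alpha}v_k(j)+O(R_k)
\end{equation}
and
\begin{equation}\label{eq:exp2}
\widehat v_k(i)=v_k(i)-\frac\alpha{\Lambda_i}\Big(\sum_jW_{ij}+\frac{\tau_i}n\sum_{j,l}W_{jl}\Big)v_k(i)
+\frac1t\sum_j\Lambda_i^{-\alpha}W_{ij}\Lambda_j^{-\alpha}v_k(j)+O(R_k).
\end{equation}
\end{theorem}

One may take $t=\delta_k$, in which case the quadratic vector equation plays no role. The choice $t=t_k$ yields the original theorem.

\begin{theorem}[{\citealp[Theorem~3]{FFLYY}}]\label{thm:source}
Suppose that Definition~\ref{def:model} and Assumption~\ref{ass:source} hold. Then w.h.p., for all $k\le K_0$ and $i\le n$, the expansions \eqref{eq:exp1} and \eqref{eq:exp2} hold with $t=t_k$ and with $R_k$ replaced by
\begin{equation}\label{eq:Rsource}
\|V\|_{\max}\Big(\sqrt K\eta_k+\frac{K\xi}q\Big)\Big(\frac{\eta_k}{\beta_n}+\frac{\xi}{q\beta_n^2}\Big)
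+\frac{\xi\eta_k}{\sqrt n}\Big(\eta_k+\frac\xi{q\beta_n}\Big).
\end{equation}
\end{theorem}

\begin{remark}
The deduction from Theorem~\ref{thm:main} gives $\sqrt K\xi/q$ in place of $K\xi/q$, and $\sqrt{\xi/n}$ in place of $\xi/\sqrt n$. It does not use $q\gg(\log n)^4$ or $K\psi_k\beta_n\lesssim1$, and it uses Assumption~\ref{ass:source}(iv) only to get $\kappa\to0$.
\end{remark}

Asymptotic normality follows once the linear term dominates the remainder.

\begin{corollary}\label{cor:clt}
In the setting of Theorem~\ref{thm:main}, let $\sigma_{k,i}^2=t^{-2}\sum_j\Sigma_{ij}v_k(j)^2$. If $R_k\ll\sigma_{k,i}$, then
$\{(L_i/\Lambda_i)^\alpha\widehat v_k(i)-v_k(i)\}/\sigma_{k,i}$ converges in distribution to $\mathcal N(0,1)$.
\end{corollary}

\section{Technical ideas of the proof}\label{sec:ideas}

After division by $\delta_k$, the vector $u=(\Lambda/L)^\alpha\widehat v_k$ solves
\[
\zeta Du=Su+Eu,\qquad \zeta=\widehat\delta_k/\delta_k .
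\]
Here $S$ is the deterministic signal, $E$ is a small matrix with independent entries, and $D=(L/\Lambda)^{2\alpha}$ is diagonal and close to the identity. Expansion \eqref{eq:exp1} says that $Du\approx v_k+Ev_k$ entrywise. So there are two things to prove: $Su\approx\zeta v_k$ and $Eu\approx Ev_k$.

The first needs only Euclidean bounds on $u-v_k$. Indeed, $Su$ lies in the column space of $V$, where $\|x\|_\infty\le\mu\|x\|$. We compare $Su$ with $\zeta v_k$ rather than $v_k$, and so we never need to know $\zeta$ accurately.

For the second, we delete row and column $i$ of the noise, both from $E$ and from the degrees. This changes every degree, but it changes $D$ by only $O(\kappa)$ in \emph{Frobenius} norm. Its effect on $u$ is therefore controlled by $\|u\|_\infty$ and $\|Eu\|_\infty$. The equation controls both of these in terms of $N=\|E(u-v_k)\|_\infty$, the quantity we are trying to bound. The resulting inequality for $N$ closes at once.

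One estimate needs care when $\beta_n\to0$, namely that of the forms $x^T(D-I)v_k$. Two consequences of positivity settle it. Since $L_i>0$ almost surely, the variance in row $i$ of the truncated noise is $O(\Lambda_i)$, as it is for a Bernoulli graph. Since $H$ is nonnegative, $v_k$ is small at nodes of small degree. Together these remove $\beta_n$ from the variance bound.

\section{Discussions}\label{sec:disc}

The entrywise expansion of \citet{FFLYY} follows from first-order perturbation theory and the concentration of linear forms in the noise. That paper also expands the spiked eigenvalues and general projections of the eigenvectors. Those results identify bias terms of relative order $\rho_k^2$, which fall inside our remainder, and we do not reprove them. It would be interesting to see whether one more iteration of the eigenvector equation recovers them.

\begin{thebibliography}{99}

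\bibitem[Abbe et~al.(2020)]{AFWZ}
Abbe, E., J. Fan, K. Wang, and Y. Zhong (2020). Entrywise eigenvector analysis of random matrices with low expected rank. \emph{Ann. Statist.} 48, 1452--1474.

\bibitem[Ajanki et~al.(2017)]{AEK}
Ajanki, O., L. Erd\H{o}s, and T. Kr\"uger (2017). Singularities of solutions to quadratic vector equations on the complex upper half-plane. \emph{Comm. Pure Appl. Math.} 70, 1672--1705.

\bibitem[Bandeira and van Handel(2016)]{BvH}
Bandeira, A. S. and R. van Handel (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. \emph{Ann. Probab.} 44, 2479--2506.

\bibitem[Davis and Kahan(1970)]{DK}
Davis, C. and W. M. Kahan (1970). The rotation of eigenvectors by a perturbation. III. \emph{SIAM J. Numer. Anal.} 7, 1--46.

\bibitem[Deng et~al.(2021)]{DLS}
Deng, S., S. Ling, and T. Strohmer (2021). Strong consistency, graph Laplacians, and the stochastic block model. \emph{J. Mach. Learn. Res.} 22. arXiv:2004.09780.

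\bibitem[Eisenstat and Ipsen(1998)]{EI}
Eisenstat, S. C. and I. C. F. Ipsen (1998). Relative perturbation results for eigenvalues and eigenvectors of diagonalisable matrices. \emph{BIT} 38, 502--509.

\bibitem[Fan et~al.(2022)]{SIMPLERC}
Fan, J., Y. Fan, J. Lv, and F. Yang (2022). SIMPLE-RC: group network inference with non-sharp nulls and weak signals. arXiv:2211.00128.

\bibitem[Fan et~al.(2025)]{FFLYY}
Fan, J., Y. Fan, J. Lv, F. Yang, and D. Yu (2025). Asymptotic theory of eigenvectors for latent embeddings with generalized Laplacian matrices. arXiv:2503.00640, version of March 1, 2025.

\bibitem[Ke and Wang(2022)]{KW}
Ke, Z. T. and J. Wang (2022). Optimal network membership estimation under severe degree heterogeneity. arXiv:2204.12087.

\bibitem[Park and Hao(2026)]{PH}
Park, J. and N. Hao (2026). Spectral embeddings of degree-$\alpha$ Laplacians in random dot product graphs. arXiv:2608.10845.

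\bibitem[Tang and Priebe(2018)]{TP}
Tang, M. and C. E. Priebe (2018). Limit theorems for eigenvectors of the normalized Laplacian for random graphs. \emph{Ann. Statist.} 46, 2360--2415.

\bibitem[Zhong and Boumal(2018)]{ZB}
Zhong, Y. and N. Boumal (2018). Near-optimal bounds for phase synchronization. \emph{SIAM J. Optim.} 28, 989--1016.

\end{thebibliography}

\newpage
\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\begin{center}{\bf\Large Supplementary Material}\end{center}

\section{The rescaled model and preliminary estimates}

Assume Definition~\ref{def:model} and Assumption~\ref{ass:ours}. We fix $k$ and write $v,\eta,\rho$ for $v_k,\eta_k,\rho_k$. Put
\[
\gamma=\rho^2+\|v\|_\infty\sqrt{\eta\xi/q},\qquad\text{so that}\qquad R_k=\mu\gamma+\eta\rho\sqrt{\xi/n}.
\]
Definition~\ref{def:model} gives $0<\beta_n\lesssim1$, $\theta\lesssim1$ and $n^{-1/2}\lesssim q^{-1}$. Hence
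\begin{equation}\label{eq:scales}
\sqrt{\xi/n}\lesssim\xi/q\lesssim\kappa,\qquad \xi/(q^2\beta_n)\lesssim\kappa^2,\qquad \gamma\lesssim\rho\to0 .
\end{equation}
The rescaled signal, noise and degrees are
\[
S=\delta_k^{-1}V\Delta V^T,\qquad E=\delta_k^{-1}\Lambda^{-\alpha}W\Lambda^{-\alpha},\qquad D=(L/\Lambda)^{2\alpha}.
\]
Thus $Sv=v$, and
\begin{equation}\label{eq:b}
S_{jl}=b_{jl}H_{jl},\quad E_{jl}=b_{jl}W_{jl},\quad\text{where } b_{jl}=\delta_k^{-1}(\Lambda_j\Lambda_l)^{-\alpha}\text{ and } |b_{jl}|\le\eta/q .
\end{equation}

To any pair $(E,D)$ of symmetric matrices with $D$ positive definite, we attach the matrix $Y=D^{-1/2}(S+E)D^{-1/2}$, its $k$th largest eigenvalue in modulus $\zeta$, a corresponding unit eigenvector $y$ with $y^Tv\ge0$, and the vector $u=D^{-1/2}y$. Then
\begin{equation}\label{eq:eig}
\zeta Du=Su+Eu,\qquad u^TDu=1 .
\end{equation}
For the pair defined above, $Y=X/\delta_k$ and $y=\widehat v_k$. For the pair $(0,I)$, we have $\zeta=1$ and $u=v$.

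Let $W^{(i)}$ be $W$ with row and column $i$ set to zero. Define $E^{(i)}$, $L^{(i)}$, $D^{(i)}$ and $u^{(i)}$ by putting $W^{(i)}$ in place of $W$, keeping $H$ and $\Lambda$. If $L^{(i)}$ is not positive definite or $u^{(i)}$ is not uniquely determined, set $u^{(i)}=v$. Then $u^{(i)}$ is independent of row $i$ of $W$.

\begin{lemma}[Perturbation]\label{lem:pert}
Let $(E,D)$ and $(E',D')$ be any two pairs within $O(\rho)$ of $(0,I)$ in operator norm. Then $\zeta$ is a simple eigenvalue, and
\[
|\zeta-1|+\|u-v\|\lesssim\rho,\qquad \|u-u'\|\lesssim\|(E-E')u\|+\|(D-D')u\| .
\]
\end{lemma}

\begin{lemma}[Concentration]\label{lem:conc}
For each $i$ and each deterministic $x\in\R^n$, the following hold w.h.p., with constants uniform in $i$ and $x$:
\begin{align}
&\|E\|\lesssim\eta,\qquad \|L/\Lambda-I\|+\|D-I\|+\|D-D^{(i)}\|_F\lesssim\kappa,\label{eq:norms}\\
&|(Ex)(i)|\lesssim\eta\big(\sqrt{\xi/n}\,\|x\|+\kappa\|x\|_\infty\big),\label{eq:row}\\
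&|x^TEv|+|x^T(D-I)v|\lesssim\gamma\|x\| .\label{eq:forms}
\end{align}
\end{lemma}

\section{Proofs of Theorems \ref{thm:main}--\ref{thm:source} and Corollary \ref{cor:clt}}

\subsection{Proof of Theorem \ref{thm:main}}

We use Lemma~\ref{lem:conc} $O(n)$ times and work on the intersection of the resulting events. By \eqref{eq:norms} and $\|E^{(i)}\|\le\|E\|$, Lemma~\ref{lem:pert} applies to $(E,D)$ and to every $(E^{(i)},D^{(i)})$. In particular, $|\zeta-1|$, $\|u-v\|$ and $\|u^{(i)}-v\|$ are all $O(\rho)$.

\medskip\noindent\emph{Step 1: the signal term.}
Let
\[
T=\sum_{l\le K,\ l\ne k}\frac{\delta_l}{\delta_k-\delta_l}v_lv_l^T,\qquad\text{so that}\qquad S=vv^T+T(I-S).
\]
By \eqref{eq:eig},
\begin{equation}\label{eq:Su}
Su=(v^Tu)v+T(E+I-\zeta D)u .
\end{equation}
The eigengap makes the coefficients of $T$ bounded. So the deterministic vector $x=Te_i$ has $\|x\|\lesssim\mu$, and it is orthogonal to $v$. Since $\|E+I-\zeta D\|\lesssim\rho$, the $i$th entry of the last term in \eqref{eq:Su} equals
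\[
x^TEv-\zeta x^T(D-I)v+O(\mu\rho^2),
\]
which is $O(\mu\gamma)$ by \eqref{eq:forms}.

For the first term in \eqref{eq:Su}, the normalization of $u$ and \eqref{eq:forms} give
\[
2v^TDu=u^TDu+v^TDv-(u-v)^TD(u-v)=2+O(\gamma).
\]
Also $v^TEu=v^TEv+O(\rho^2)=O(\gamma)$. Multiplying \eqref{eq:eig} by $v^T$, we get $v^Tu=\zeta v^TDu-v^TEu=\zeta+O(\gamma)$. Thus $\|Su-\zeta v\|_\infty\lesssim\mu\gamma$, and \eqref{eq:eig} becomes
\begin{equation}\label{eq:step1}
\|Du-v-\zeta^{-1}Eu\|_\infty\lesssim\mu\gamma .
\end{equation}

\medskip\noindent\emph{Step 2: the noise term.}
Put $N=\|E(u-v)\|_\infty$ and $\omega=\mu+\sqrt{\xi/n}$. From \eqref{eq:row} and \eqref{eq:step1},
\begin{equation}\label{eq:apriori}
\|Ev\|_\infty\lesssim\eta\omega,\qquad \|Eu\|_\infty\lesssim\eta\omega+N,\qquad \|u\|_\infty\lesssim\omega+N .
\end{equation}
The vector $(E-E^{(i)})u$ has $i$th entry $(Eu)(i)$, and $j$th entry $E_{ji}u(i)$ for $j\ne i$. The matrix $D-D^{(i)}$ is diagonal. So Lemma~\ref{lem:pert}, \eqref{eq:norms} and \eqref{eq:apriori} give
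\[
\|u-u^{(i)}\|\lesssim\|Eu\|_\infty+\big(\|E\|+\|D-D^{(i)}\|_F\big)\|u\|_\infty\lesssim\rho\omega+N .
\]
It follows that $\|u^{(i)}-v\|_\infty\lesssim\omega+N$. The bound \eqref{eq:row} involves only row $i$ of $W$. We may therefore apply it to $x=u^{(i)}-v$, conditionally on $W^{(i)}$, and obtain
\begin{align*}
|(E(u-v))(i)|&\le\|E\|\,\|u-u^{(i)}\|+|(E(u^{(i)}-v))(i)|\\
&\lesssim\eta(\rho\omega+N)+\eta\big(\rho\sqrt{\xi/n}+\kappa(\omega+N)\big).
\end{align*}
Taking the maximum over $i$ gives $N\lesssim\eta\rho\omega+\eta N$. Since $\eta\to0$, we conclude that $N\lesssim\eta\rho\omega$.

\medskip\noindent\emph{Step 3: the two expansions.}
Both $\zeta^{-1}$ and $\delta_k/t$ equal $1+O(\rho)$. Hence \eqref{eq:step1} and Step~2 yield
\[
\|Du-v-(\delta_k/t)Ev\|_\infty\lesssim\mu\gamma+N+\rho\|Ev\|_\infty\lesssim\mu\gamma+\eta\rho\omega\lesssim R_k .
\]
Multiplying by $D^{-1/2}=(\Lambda/L)^\alpha$ gives \eqref{eq:exp1}, because $D^{1/2}u=\widehat v_k$. Finally,
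\[
(\Lambda_i/L_i)^\alpha=1-\alpha\frac{L_i-\Lambda_i}{\Lambda_i}+O(\kappa^2)=1+O(\kappa).
\]
Use the first form in the first term of \eqref{eq:exp1} and the second form in the second term. This gives \eqref{eq:exp2}, with an additional error $O(\kappa^2\mu+\kappa\eta\omega)=O(R_k)$. \qed

\subsection{Proof of Theorem \ref{thm:source}}

Assumption~\ref{ass:source}(iv) gives $\kappa^2\le\xi\psi_{K_0}/q\to0$. With (ii) and (iii), this shows that Assumption~\ref{ass:ours} holds uniformly in $k\le K_0$. By Lemma~\ref{lem:tk}, Theorem~\ref{thm:main} applies with $t=t_k$. Now $\rho\lesssim(\eta+\xi/q)/\beta_n$ and $\sqrt{\eta\xi/q}\le\eta+\xi/q$, while $\|v\|_\infty\lesssim\rho/\beta_n$ by (v). Therefore $\gamma\lesssim(\eta+\xi/q)\rho/\beta_n$, and
\[
R_k\lesssim\sqrt K\|V\|_{\max}\Big(\eta+\frac\xi q\Big)\frac\rho{\beta_n}+\eta\rho\sqrt{\frac\xi n}.
\]
The right side is at most \eqref{eq:Rsource}. A union bound over $k$ finishes the proof. \qed

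\subsection{Proof of Corollary \ref{cor:clt}}

By \eqref{eq:exp1}, the statistic equals $\sum_jc_jW_{ij}+o(1)$ w.h.p., where the sum has variance one. By \eqref{eq:b} and \eqref{eq:scales}, $\max_j|c_j|\lesssim\eta\mu/(q\sigma_{k,i})\lesssim R_k/\sigma_{k,i}\to0$. The tail bound \eqref{eq:tail} below then shows that each Lindeberg sum is $O(ne^{-\xi})=o(1)$. The Lindeberg--Feller theorem applies. \qed

\section{Proofs of key lemmas}

\subsection{Proof of Lemma \ref{lem:tk}}

The row sums of $\Sigma$ are at most $C_0\eta^2\delta_k^2$. By the Stieltjes representation, $M_i(x)=-x^{-1}(1+O(\eta))$ and $|M_i'(x)|\lesssim\delta_k^{-2}$ on $\mathcal I_k$. There we also have $|\delta_l^{-1}-x^{-1}|\gtrsim|\delta_k|^{-1}$ for $l\ne k$, so the inverse in \eqref{eq:tk} exists. By Schur's determinant formula, \eqref{eq:tk} is equivalent to $\det(\Delta^{-1}+V^T\Upsilon V)=0$, and hence to $\det(\Upsilon^{-1}+V\Delta V^T)=0$. In view of \eqref{eq:qve}, this says that $x$ is an eigenvalue of
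\[
V\Delta V^T-Q(x),\qquad Q(x)=\diag\Big(\sum_j\Sigma_{ij}M_j(x)\Big).
\]
Here $\|Q\|\lesssim\eta^2|\delta_k|$ and $\|Q'\|\lesssim\eta^2$. By Weyl's inequality, exactly one eigenvalue $\phi(x)$ of this matrix lies in $\mathcal I_k$, and $\phi(x)=\delta_k(1+O(\eta^2))$. So $\phi$ maps $\mathcal I_k$ into its component containing $\delta_k$, on which $\phi$ is $O(\eta^2)$-Lipschitz. It therefore has a unique fixed point, which is $t_k$. \qed

\subsection{Proof of Lemma \ref{lem:pert}}

The eigenvalues of $Y$ are the min--max values of $x^T(S+E)x/x^TDx$ over unit vectors $x$. This quotient lies between $f_-(x^TSx)$ and $f_+(x^TSx)$, where the functions $f_\pm(s)=s\pm C\rho(1+|s|)$ are increasing. Hence, if $s$ is the $j$th largest eigenvalue of $S$, that of $Y$ lies in $[f_-(s),f_+(s)]$. The spectrum of $S$ consists of $k-1$ numbers of modulus at least $1+\epsilon_0$, the number $1$, and numbers of modulus at most $(1+\epsilon_0)^{-1}$. So $\zeta=1+O(\rho)$, and all other eigenvalues of $Y$ stay a fixed distance from $1$. The same holds for $Y'$.

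Let $h=\|(E-E')u\|+\|(D-D')u\|$, which is $O(\rho)$, and let $z=(D')^{1/2}u$. By \eqref{eq:eig},
\[
(Y'-\zeta I)z=(D')^{-1/2}\big[(E'-E)u-\zeta(D'-D)u\big],\qquad \|z\|^2=1+u^T(D'-D)u .
\]
The first identity and the gap show that the component of $z$ orthogonal to $y'$ has norm $O(h)$. The second shows that $\|z\|=1+O(h)$. Thus $z=\pm y'+O(h)$, that is, $u=\pm u'+O(h)$ in Euclidean norm.

It remains to fix the sign. Taking $(E',D')=(0,I)$ gives $u=\pm v+O(\rho)$, and the sign is $+$ because $u=y+O(\rho)$ and $y^Tv\ge0$. For two general pairs, $u$ and $u'$ are then both $v+O(\rho)$, so the sign is again $+$. \qed

\subsection{Proof of Lemma \ref{lem:conc}}

We use two standard inequalities. Let the variables $Z_j$, or the entries $Z_{ij}$ with $i\le j$ of a symmetric $n\times n$ matrix $Z$, be independent, centered and bounded by $b$. For $r>0$ and a universal $c>0$,
\begin{align*}
\P\Big\{\Big|\sum_jZ_j\Big|>\Big(2r\sum_j\E Z_j^2\Big)^{1/2}+br\Big\}&\le2e^{-r},\\
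\P\Big\{\|Z\|>5\max_i\Big(\sum_j\E Z_{ij}^2\Big)^{1/2}+r\Big\}&\le ne^{-cr^2/b^2}.
\end{align*}
The first is Bernstein's inequality. The second is from \citet[Corollary~3.12 and Remark~3.13]{BvH}.

\medskip\noindent\emph{Truncation.}
Let $B=eC_0$. The moment bound with $p=\lfloor\xi\rfloor$ gives
\begin{equation}\label{eq:tail}
\E\big[W_{ij}^2\mathbf 1\{|W_{ij}|>B\}\big]\le B^{2-p}C_0^p\theta\lesssim e^{-\xi}.
\end{equation}
Let $Z_{ij}$ be $W_{ij}\mathbf 1\{|W_{ij}|\le B\}$ minus its mean. Then $|Z_{ij}|\le2B$, and $\|W-Z\|_{\max}\lesssim e^{-\xi}\ll n^{-2}$ w.h.p.\ by \eqref{eq:tail}. Moreover,
\begin{equation}\label{eq:var}
\bar s_{ij}:=\E Z_{ij}^2\le\min\{C_0q^2/n,\ B\,\E|W_{ij}|\}.
\end{equation}
Apply the first inequality with $r=\xi$ and the second with $r=q$. For any deterministic array $(a_{jl})$, symmetric or not, we get w.h.p.
\begin{equation}\label{eq:bern}
\Big|\sum_{j,l}a_{jl}W_{jl}\Big|\lesssim\Big(\xi\sum_{j,l}a_{jl}^2\bar s_{jl}\Big)^{1/2}+\xi\max_{j,l}|a_{jl}|,\qquad \|W\|\lesssim q .
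\end{equation}

\medskip\noindent\emph{Bounds on $E$.}
By \eqref{eq:b}, \eqref{eq:bern} and \eqref{eq:scales}, we obtain $\|E\|\lesssim\eta$, the bound \eqref{eq:row}, and
\[
|x^TEv|\lesssim\eta\big(\sqrt{\xi/n}+\xi/q\big)\|x\|\lesssim\rho^2\|x\| .
\]

\medskip\noindent\emph{Norm bounds on $D$.}
Let $w_j=\sum_lW_{jl}$ and $\bar w=n^{-1}\sum_jw_j$, so that $L_j-\Lambda_j=w_j+\tau_j\bar w$. By \eqref{eq:bern}, $|w_j|\lesssim q\xi$ and $|\bar w|\lesssim\xi$. Since $\Lambda_j\ge q^2\beta_n$, we get $\|L/\Lambda-I\|\lesssim\kappa$ and, using \eqref{eq:scales},
\begin{equation}\label{eq:Dlin}
D_{jj}-1=2\alpha w_j/\Lambda_j+O(\kappa^2)=O(\kappa).
\end{equation}
The vector $g$ of row sums of $W-W^{(i)}$ satisfies $\|g\|\le|w_i|+\|W\|\lesssim q\xi$. Also $L_j-L_j^{(i)}=g(j)+\tau_jn^{-1}\sum_lg(l)$. Hence
\[
\|(L-L^{(i)})/\Lambda\|_F\le(1+C_0)\|g\|/(q^2\beta_n)\lesssim\kappa .
\]
In particular, $L^{(i)}$ is positive definite. As $s\mapsto s^{2\alpha}$ is Lipschitz near $1$, \eqref{eq:norms} follows.

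\medskip\noindent\emph{The form $x^T(D-I)v$.}
We first prove two deterministic bounds:
\begin{equation}\label{eq:pos}
\sum_l\bar s_{jl}\le2B\Lambda_j,\qquad |v(j)|\le(\eta/q)\Lambda_j\|v\|_\infty .
\end{equation}
The negative part of the centered variable $W_{jl}$ has mean $\frac12\E|W_{jl}|$. So the event $W_{jl}\le-\frac12\E|W_{jl}|$ has positive probability. By independence, all these events occur together with positive probability, and then $L_j\le\Lambda_j-\frac12\sum_l\E|W_{jl}|$. Since $L_j>0$ almost surely, $\sum_l\E|W_{jl}|\le2\Lambda_j$. With \eqref{eq:var}, this gives the first bound. The second follows from $v=Sv$, \eqref{eq:b}, and $\sum_l|H_{jl}|=\sum_lH_{jl}\le\Lambda_j$.

By \eqref{eq:Dlin}, $x^T(D-I)v=2\alpha\sum_{j,l}a_{jl}W_{jl}+O(\kappa^2\|x\|)$ with $a_{jl}=x(j)v(j)/\Lambda_j$. By \eqref{eq:pos} and \eqref{eq:scales},
\[
\sum_{j,l}a_{jl}^2\bar s_{jl}\lesssim\sum_j\frac{x(j)^2v(j)^2}{\Lambda_j}\le\frac\eta q\|v\|_\infty^2\|x\|^2,\qquad
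\xi\max_{j,l}|a_{jl}|\le\frac{\xi\|x\|}{q^2\beta_n}\lesssim\kappa^2\|x\| .
\]
Now \eqref{eq:bern} gives $|x^T(D-I)v|\lesssim\gamma\|x\|$, which completes \eqref{eq:forms}. \qed

\end{document}
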